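# Robust Seed Selection with $r$ Surviving Seeds Is NP-Hard to Approximate Beyond $O(\log^4 r/r)$

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust influence maximization, we choose $k$ seeds and an adversary deactivates $m$ of them, leaving $r=k-m$ survivors. Ding's robust node selection algorithm (RNS) has approximation ratio $(1-1/e)/r$. We show that this dependence on $r$ is optimal up to a polylogarithmic factor unless P = NP. For every fixed $r\ge3$, with $k$ part of the input, it is NP-hard to achieve any constant ratio larger than $\lceil\log_2 r\rceil^4/r$. This holds on directed bipartite networks in which every transmission probability is 1, where both the influence and the worst removal can be computed exactly in polynomial time. To our knowledge, the best previous NP-hardness bound for this objective was $1-1/e$. The reduction glues copies of $\lceil\log_2 r\rceil$ independent set instances along tensor subspaces.

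## 1 Introduction

A marketing campaign on a social network relies on a few initial users to pass a message on. The influence maximization problem [Kempe et al.(2015)] asks which $k$ users to choose. Some of them may decline to take part, so [Ding] asks for $k$ seeds whose influence is as large as possible after the worst removal of $m$ of them. The RNS algorithm proposed there takes the $m$ individually strongest nodes and fills the remaining places greedily, a rule also studied by [Tzoumas et al.(2017)]. Its ratio is $(1-1/e)/r$, where $r=k-m$.

For general monotone submodular functions, this objective goes back to [Krause et al.(2008)]. A ratio of $0.387$ is known asymptotically for $m=o(\sqrt k)$ [Orlin et al.(2018)] and for $m=o(k/\log^3k)$ [Bogunovic et al.(2017)]. For arbitrary $m$, [Orlin et al.(2018)] observe that the $k$ individually strongest elements give ratio $1/r$. That rule ignores all overlap between the seeds, so one might expect a better algorithm to achieve $1/\sqrt r$, or even a constant.

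The known lower bounds leave this possibility open. (1) *Hardness inherited from the non-robust problem*: it is NP-hard to beat $1-1/e$ [Feige(1998), Orlin et al.(2018)], and we know of no stronger NP-hardness bound for this objective. The inapproximability result of [He and Kempe(2016)] concerns a different adversary, who chooses the influence function. (2) *Hardness of the adversary's problem*: for growing $r$, the worst removal is hard to approximate in the value oracle model [Svitkina and Fleischer(2011)]. For coverage functions it is hard under a Dense versus Random conjecture [Chlamtáč et al.(2017)]. For fixed $r$, however, the worst removal is found by enumeration.

We prove that, unless P = NP, no polynomial-time algorithm beats
$$\frac{\lceil\log_2 r\rceil^4}{r}$$
for any fixed $r\ge3$ (Theorem 2). Thus the ratio of RNS, as a function of $r$, can be improved by at most a factor $O(\log^4r)$. In particular, there is no constant or $r^{-0.99}$ approximation for all $r$, even if the exponent of the running time may depend on $r$. The hardness persists if the algorithm need only output $\varepsilon k$ seeds, of which $r$ survive, for any fixed $\varepsilon>0$. Our networks are directed, and $k$ is much larger than $r$.

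The reduction starts from the hardness of independent set in bounded-degree graphs [Samorodnitsky and Trevisan(2000), Trevisan(2001)]. It borrows repeated gluing from the amalgamation method of [Nešetřil and Rödl(1979)], and it finds complete partite configurations by iterated averaging, as in [Erdős(1964)]. The main new ingredient is a gluing rule of polynomial size that creates these configurations only along edges of the input graphs.

## 2 Problem Formulation

Let $G(V,E)$ be a directed network. We use the independent cascade model with decay from [Ding]. In step $t\ge1$, each newly active node $u$ has one independent chance to activate each out-neighbour $v$, and succeeds with probability $\delta^{t-1}p(u,v)$. Let $F(\mathcal X)$ be the expected final number of active nodes when $\mathcal X$ is active initially. The problem is
$$\max_{\mathcal S\subseteq V,\ |\mathcal S|\le k}\Phi(\mathcal S),\qquad \Phi(\mathcal S)=\min_{\mathcal H\subseteq\mathcal S,\ |\mathcal H|\le m}F(\mathcal S\setminus\mathcal H).\tag{1}$$
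We prove hardness under two restrictions, which only strengthen a lower bound.

**Assumption 1** (One-Step Network). *Every node is a candidate or a follower. Every arc goes from a candidate to a follower and has probability 1.*

**Assumption 2** (Fixed Number of Survivors). *The number $r=k-m$ is a constant, and $k\le|V|$ is part of the input.*

Under Assumption 1, $F(\mathcal X)$ counts the nodes of $\mathcal X$ and their out-neighbours. It is a coverage function and does not depend on $\delta$. Since $F$ is monotone, so is $\Phi$. For $|\mathcal S|=k$, the value $\Phi(\mathcal S)$ is the least influence of an $r$-subset of $\mathcal S$. Under both assumptions, $\Phi$ can be evaluated on any feasible set in polynomial time.

For comparison, we recall why ratio $1/r$ is achievable. Let $a$ be the $(m+1)$-th largest influence of a single node. The $k$ strongest nodes retain influence at least $a$ after any $m$ removals. Any feasible set retains influence at most $ra$ after its $m$ strongest nodes are removed.

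Throughout, $r\ge3$, logarithms have base 2, and $d=\lceil\log r\rceil\ge2$. We write $\alpha(\Gamma)$ for the independence number of a graph $\Gamma$.

## 3 Reduction Design

The input consists of graphs $\Gamma_j=(V_j,E_j)$, $1\le j\le d$, of maximum degree at most a constant $\Delta\ge1$. We fix an orientation of every edge. Each candidate will reach $d$ communities of followers. We want every large set of candidates to contain $2^d$ candidates reaching only $2d$ communities, unless the input graphs have large independent sets.

A first attempt takes $V_1\times\dots\times V_d$ as the candidates and their coordinates as the communities. A product of $d$ edges then has $2^d$ candidates and $2d$ communities. But so does a product of $d$ non-adjacent pairs, so independent sets give no advantage. We therefore add one coordinate at a time, and use the edges to decide which communities the copies share.

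**Systems.** A *level-$j$ system* is a set $X_j$ of candidates with maps $c_1,\dots,c_j$. We call $c_i(x)$ the *type-$i$ community* of $x$. Communities of different types are distinct, and each type-$i$ community has a *label* in $V_i$. For $A\subseteq X_j$, put
$$n_i(A)=|c_i(A)|,\qquad N(A)=\sum_{i=1}^jn_i(A).$$
A *link* of type $i$ is an ordered pair $(c,c')$ of type-$i$ communities whose labels are the tail and the head of an edge of $\Gamma_i$. We denote this edge by $e(c,c')$.

**Gluing subspaces.** Given a level-$j$ system with $0\le j<d$, let $q$ be the least prime that is at least $\max\{|X_j|,|V_{j+1}|,|E_1|,\dots,|E_j|\}$. Identify each of the following with a subset of $\mathbb F_q$: the set $V_{j+1}$, each $E_i$ for $i\le j$, and the set of communities of each type. Put
$$g=r\Delta,\qquad \mu(z)=(1,z,\dots,z^{g-1})\in\mathbb F_q^g,\qquad Y=(\mathbb F_q^g)^{\otimes3},\qquad Z=Y^{\otimes j},$$
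with $Z=\mathbb F_q$ when $j=0$. By the Vandermonde determinant, the images under $\mu$ of at most $g$ distinct field elements are linearly independent.

To each link $(c,c')$ assign the vector
$$u(c,c')=\mu(e(c,c'))\otimes\mu(c)\otimes\mu(c')\in Y.$$
For a type-$i$ community $c$, let $U_c$ be the span of the vectors of all links that contain $c$, and put
$$W_c=Y^{\otimes(i-1)}\otimes U_c\otimes Y^{\otimes(j-i)}\subseteq Z.\tag{2}$$
Let $\pi:Z\to\mathbb F_q$ be the first coordinate, so that $\pi$ equals 1 on every tensor product of vectors $\mu(z)$. For $j=0$, $\pi$ is the identity.

---

**Algorithm 1** Network Construction

1. **Input:** Graphs $\Gamma_1,\dots,\Gamma_d$ and community size $M$.
2. **Output:** A one-step network $G$.
3. Let $X_0$ consist of one candidate, with no communities.
4. **for** $j=0,\dots,d-1$ **do**
5. $\quad$ Compute $Z$, $\pi$ and the subspaces $W_c$ for $X_j$.
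6. $\quad Z'\leftarrow\pi^{-1}(V_{j+1})$ and $X_{j+1}\leftarrow X_j\times Z'$.
7. $\quad$ For $i\le j$, set $c_i(x,T)\leftarrow(c_i(x),\,T+W_{c_i(x)})$, with the label of $c_i(x)$.
8. $\quad$ Set $c_{j+1}(x,T)\leftarrow T$, with label $\pi(T)$.
9. **end for**
10. Take $X_d$ as the candidates, and create $M$ followers for each community of $X_d$.
11. Add an arc of probability 1 from each $x\in X_d$ to every follower of $c_1(x),\dots,c_d(x)$.

---

Line 6 makes one copy of the current system for each $T\in Z'$. By line 7, copies $T$ and $T'$ share the community $c$ exactly when $T-T'\in W_c$. Line 8 gives each copy a community of its own.

We have $|X_j|\le|X_{j+1}|\le|X_j|\,q^{g^{3j}}$, and cosets are computed by Gaussian elimination. For fixed $r$, $\Delta$ and $M$, the algorithm therefore runs in polynomial time.

## 4 Influence Spread in the Constructed Network

For every set $A\subseteq X_d$ of candidates,
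$$F(A)=|A|+M\,N(A).\tag{3}$$
It is thus enough to count communities. Lemmas 1–4 are proved in Appendix A.

### 4.1 Sets with Small Influence

A *box* in $X_j$ is a set of $2^j$ candidates whose type-$i$ communities are exactly the two members of a link, for every $i\le j$. A box in $X_d$ has at least $r$ candidates and only $2d$ communities. If the input graphs have no large independent sets, boxes cannot be avoided.

**Lemma 1.** *Suppose each $\Gamma_j$ has maximum degree at most $\Delta_j$ and satisfies $\alpha(\Gamma_j)\le\eta_j|V_j|$, where $\eta_j<1$. Put*
$$\theta=\sum_{j=1}^d\Delta_1\cdots\Delta_{j-1}\,\eta_j.$$
*Then every subset of $X_d$ with more than $\theta|X_d|$ elements contains a box.*

### 4.2 Sets with Large Influence

Fix an independent set $I_j$ in each $\Gamma_j$. A candidate is *good* if its type-$i$ community has its label in $I_i$ for every $i$. Labels are inherited, and the fibres of $\pi$ have equal size. Hence the fraction of good candidates in $X_d$ is
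$$\prod_{j=1}^d\frac{|I_j|}{|V_j|}.\tag{4}$$

We need two lemmas. The first is the purpose of definition (2).

**Lemma 2.** *Let $1\le i\le j<d$. If $\mathcal C$ is a set of at most $r$ type-$i$ communities of $X_j$ with labels in $I_i$, then the sum $\sum_{c\in\mathcal C}W_c$ is direct.*

The second is a standard consequence of the entropy inequality of [Han(1978)]. We write $\mathcal T/W$ for the set of cosets of $W$ that meet $\mathcal T$.

**Lemma 3.** *Let $W_1,\dots,W_h$ be subspaces of a finite vector space whose sum is direct. Let $\mathcal T$ be a set of $t\ge1$ vectors, and let $\mathcal T_1,\dots,\mathcal T_h\subseteq\mathcal T$. Then*
$$\sum_{i=1}^h\bigl(|\mathcal T_i|-|\mathcal T_i/W_i|\bigr)\le\tfrac12\,t\log t.$$

We now show that every small set of good candidates has nearly linear influence.

**Theorem 1.** *Let $1\le j\le d$, and let $A\subseteq X_j$ consist of $a$ good candidates, where $1\le a\le r$. Then*
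$$a\le1+\sum_{i=1}^j\binom{n_i(A)}2\tag{5}$$
*and*
$$a\le K(a)\,N(A),\qquad\text{where }K(a)=\frac{d^3+d^2\log a}{4}\le\frac{d^3}{2}.\tag{6}$$

*Proof of Theorem 1.* We use induction on $j$. For $j=1$ the map $c_1$ is injective, so $N(A)=a$ and both claims hold.

Now let $A\subseteq X_{j+1}$, where $1\le j<d$. Put $A_T=\{x:(x,T)\in A\}$ and $a_T=|A_T|$. Let $\mathcal T$ be the set of $T$ with $a_T>0$, and let $t=|\mathcal T|=n_{j+1}(A)$. The induction hypothesis applies to $A_T$ for each $T\in\mathcal T$.

For a type $i\le j$, the set $\mathcal C=\bigcup_Tc_i(A_T)$ satisfies the hypothesis of Lemma 2. The type-$i$ communities of $A$ form the union of the sets
$$C_T=\{(c,T+W_c):c\in c_i(A_T)\},\qquad |C_T|=n_i(A_T).$$

*Proof of (5).* If $C_T$ and $C_{T'}$ have two common elements, then $T-T'\in W_c\cap W_{c'}$ for distinct $c,c'\in\mathcal C$. Lemma 2 then gives $T=T'$. So each pair of communities lies in at most one $C_T$, and
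$$\sum_{T\in\mathcal T}\binom{n_i(A_T)}2\le\binom{n_i(A)}2.$$
Summing (5) over the sets $A_T$ yields $a\le t+\sum_{i\le j}\binom{n_i(A)}2$. Since $t\le1+\binom t2$, this proves (5) for $A$.

*Proof of (6).* Put $\lambda_T=\frac12\log(a/a_T)\in[0,d/2]$, and write $y_+=\max\{y,0\}$. We first claim that, for each $i\le j$,
$$n_i(A)\ge\sum_{T\in\mathcal T}\bigl(n_i(A_T)-\lambda_T\bigr)_+.\tag{7}$$
Let $\mathcal T'$ index the positive terms. We may assume $t'=|\mathcal T'|\ge1$. Apply Lemma 3 to $\mathcal T'$ and its subsets $\mathcal T_c=\{T\in\mathcal T':c\in c_i(A_T)\}$, for $c\in\mathcal C$. It gives
$$n_i(A)\ge\sum_{c\in\mathcal C}|\mathcal T_c/W_c|\ge\sum_{T\in\mathcal T'}n_i(A_T)-\tfrac12t'\log t'.$$
The AM–GM inequality gives $\prod_{T\in\mathcal T'}(a_T/a)\le(1/t')^{t'}$, that is, $\frac12t'\log t'\le\sum_{T\in\mathcal T'}\lambda_T$. This proves (7).

Put $R_T=\sum_{i\le j}(n_i(A_T)-\lambda_T)_+$. Summing (7) over $i$ and adding the $t$ communities of type $j+1$, we obtain
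$$N(A)\ge\sum_{T\in\mathcal T}(1+R_T).$$
It therefore suffices to show that $a_T\le K(a)(1+R_T)$ for each $T\in\mathcal T$. There are two cases.

1. Suppose $N(A_T)\ge d^2$. We have $R_T\ge N(A_T)-d\lambda_T$ and $K(a)=K(a_T)+d^2\lambda_T/2\le d^3/2$. Using (6) for $A_T$,
$$K(a)R_T\ge K(a_T)N(A_T)+\frac{d^2\lambda_T}{2}N(A_T)-\frac{d^4\lambda_T}{2}\ge a_T.$$

2. Suppose $N(A_T)<d^2$. Every $n_i(A_T)$ is at most $d/2+R_T$. Using (5) for $A_T$ and $d\ge2$,
$$a_T\le1+\frac{d^2}{2}\Bigl(\frac d2+R_T-1\Bigr)\le\frac{d^3}{4}(1+R_T)\le K(a)(1+R_T).$$

This completes the induction. □

## 5 Approximation Analysis

We now combine the two estimates.

**Theorem 2.** *Fix an integer $r\ge3$ and constants $\rho>\lceil\log r\rceil^4/r$ and $\varepsilon\in(0,1]$. Given a one-step network, an integer $k$ with $r\le k\le|V|$, and a threshold $\tau>0$, it is NP-hard to distinguish the following cases whenever $\rho\le1$.*

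- ***Yes:*** *There is a set of $k$ nodes in which every $r$-subset has influence at least $\tau$.*
- ***No:*** *Every set of at least $\varepsilon k$ nodes has an $r$-subset of influence less than $\rho\tau$.*

*In particular, unless P = NP, problem (1) with $m=k-r$ has no polynomial-time $\rho$-approximation.*

*Proof of Theorem 2.* We use the following form of the hardness of independent set. It is due in substance to [Trevisan(2001)], and the appendix derives these parameters.

**Lemma 4.** *For every fixed integer $s\ge2$, there is a deterministic polynomial-time map from CNF formulas $\psi$ to nonempty graphs $\Gamma$ of maximum degree at most $2^{8s^2}$ with the following properties. If $\psi$ is satisfiable, then $\alpha(\Gamma)\ge2^{-3s}|V(\Gamma)|$. Otherwise, $\alpha(\Gamma)\le6\cdot2^{-s^2}|V(\Gamma)|$.*

*Parameters.* Choose a constant integer $s\ge2$ so large that
$$6d\cdot2^{-2s^2/3}\le\frac{\varepsilon\beta}{2},\qquad\text{where }\beta=2^{-5^ds}.$$
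Given $\psi$, let $\Gamma_j$ be the graph of Lemma 4 with parameter $s_j=5^{j-1}s$. Put $\Delta_j=2^{8s_j^2}$, $\eta_j=6\cdot2^{-s_j^2}<1$ and $\Delta=\Delta_d$. Since $\sum_{i<j}s_i^2\le s_j^2/24$ and $3\sum_js_j\le5^ds$, the quantity $\theta$ of Lemma 1 satisfies
$$\theta\le\sum_{j=1}^d6\cdot2^{-2s_j^2/3}\le\frac{\varepsilon\beta}2,\qquad\text{while}\qquad\prod_{j=1}^d2^{-3s_j}\ge\beta.\tag{8}$$
Replacing $\Gamma_1$ by disjoint copies of itself changes neither its maximum degree nor its independence ratio. We may thus assume $|V_1|\ge2r/(\varepsilon\beta)$.

Since $\rho r/d^3>d$, there is a constant integer $M$ such that
$$r+2dM<\rho\tau,\qquad\text{where }\tau=\frac{2rM}{d^3}.\tag{9}$$
Run Algorithm 1 and set $k=\lceil\beta|X_d|\rceil$. As $|X_d|\ge|X_1|=|V_1|$, we have $\varepsilon k\ge\varepsilon\beta|X_d|\ge2r$.

*Satisfiable formulas.* Take each $I_j$ to be a maximum independent set. By (4) and (8), there are at least $k$ good candidates. By (3) and Theorem 1, any $r$ of them have influence at least $M\cdot2r/d^3=\tau$.

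*Unsatisfiable formulas.* Let $\mathcal S$ have at least $\varepsilon k$ nodes. If it contains $r$ followers, these have influence $r<\rho\tau$. Otherwise, the number of candidates in $\mathcal S$ is greater than
$$\varepsilon\beta|X_d|-r\ge\frac{\varepsilon\beta}{2}|X_d|\ge\theta|X_d|.$$
By Lemma 1, $\mathcal S$ contains a box. By (3) and (9), any $r$ members of this box have influence at most $r+2dM<\rho\tau$.

*Approximation.* Set $m=k-r$. In the first case, a $\rho$-approximation returns a set with $\Phi\ge\rho\tau$. In the second case, every set of size $k$ has $\Phi<\rho\tau$, and by monotonicity so does every feasible set. Evaluating $\Phi$ on the output decides whether $\psi$ is satisfiable. □

Together with the rule recalled in Section 2, Theorem 2 shows that, unless P = NP, the best polynomial-time ratio $\rho^*(r)$ on one-step networks satisfies
$$\frac1r\le\rho^*(r)\le\frac{\lceil\log r\rceil^4}{r}.$$

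The upper bound is below 1 only when $r>2^{16}$, but the same reduction also applies to smaller $r$. For a set $A$ of $r$ good candidates in $X_d$, inequality (5) and $N(A)\ge2$ give $r\le N(A)^2/2$. We may therefore take $\tau=M\sqrt{2r}$ in (9), which excludes every ratio above $d\sqrt{2/r}$. At $r=512$ this is $9/16$, already below $1-1/e$.

## 6 Conclusion

When $k$ is unrestricted and a fixed number $r$ of seeds survive, the guarantee of RNS is within a factor $O(\log^4r)$ of the best possible unless P = NP. The hard networks require no influence estimation, and their worst removals are easy to find. The difficulty lies entirely in choosing many seeds of which no $r$ overlap heavily. We leave open whether the remaining polylogarithmic factor can be removed from the hardness bound or gained by an algorithm.

## References

[Alon(2021)] Noga Alon. Explicit expanders of every degree and size. *Combinatorica*, 41, 2021. arXiv:2003.11673.

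[Bogunovic et al.(2017)] Ilija Bogunovic, Slobodan Mitrović, Jonathan Scarlett, and Volkan Cevher. Robust submodular maximization: A non-uniform partitioning approach. In *ICML*, 2017.

[Chlamtáč et al.(2017)] Eden Chlamtáč, Michael Dinitz, and Yury Makarychev. Minimizing the union: Tight approximations for small set bipartite vertex expansion. In *SODA*, 2017.

[Ding] Yucheng Ding. Robust nodes selection for influence maximization. SJTU EE447 Final Project.

[Erdős(1964)] Paul Erdős. On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 2:183–190, 1964.

[Feige(1998)] Uriel Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[Feige et al.(1996)] Uriel Feige, Shafi Goldwasser, László Lovász, Shmuel Safra, and Mario Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2):268–292, 1996.

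[Han(1978)] Te Sun Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36(2):133–156, 1978.

[He and Kempe(2016)] Xinran He and David Kempe. Robust influence maximization. In *KDD*, 2016.

[Kempe et al.(2015)] David Kempe, Jon Kleinberg, and Éva Tardos. Maximizing the spread of influence through a social network. *Theory of Computing*, 11:105–147, 2015.

[Krause et al.(2008)] Andreas Krause, H. Brendan McMahan, Carlos Guestrin, and Anupam Gupta. Robust submodular observation selection. *Journal of Machine Learning Research*, 9:2761–2801, 2008.

[Nešetřil and Rödl(1979)] Jaroslav Nešetřil and Vojtěch Rödl. A short proof of the existence of highly chromatic hypergraphs without short cycles. *Journal of Combinatorial Theory, Series B*, 27:225–227, 1979.

[Orlin et al.(2018)] James B. Orlin, Andreas S. Schulz, and Rajan Udwani. Robust monotone submodular function maximization. *Mathematical Programming*, 172:505–537, 2018.

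[Samorodnitsky and Trevisan(2000)] Alex Samorodnitsky and Luca Trevisan. A PCP characterization of NP with optimal amortized query complexity. In *STOC*, 2000.

[Svitkina and Fleischer(2011)] Zoya Svitkina and Lisa Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6):1715–1737, 2011.

[Trevisan(2001)] Luca Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *STOC*, 2001.

[Tzoumas et al.(2017)] Vasileios Tzoumas, Konstantinos Gatsis, Ali Jadbabaie, and George J. Pappas. Resilient monotone submodular function maximization. In *CDC*, 2017.

## A Proof of the Lemmas

*Proof of Lemma 1.* Let $P\subseteq V_j$ have density $y$. Removing one endpoint of each edge inside $P$ leaves an independent set, so $P$ spans at least $(y-\eta_j)|V_j|$ edges. Also $0<|E_j|\le\Delta_j|V_j|$, because $\eta_j<1$. A uniformly random edge $e\in E_j$ therefore satisfies
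$$\Pr[e\subseteq P]\ge\frac{y-\eta_j}{\Delta_j},\tag{10}$$
which holds trivially when the right side is negative.

Put $D_j=\Delta_1\cdots\Delta_j$ and $\theta_j=\sum_{i\le j}D_{i-1}\eta_i$. We construct a random box $b_j$ in $X_j$ such that every $S\subseteq X_j$ of density $\sigma$ satisfies
$$\Pr[b_j\subseteq S]\ge\frac{\sigma-\theta_j}{D_j}.\tag{11}$$
The case $j=d$ proves the lemma. For $j=0$, take $b_0=X_0$.

Given $b_j$, let $\ell_1,\dots,\ell_j$ be its links, and put $w=u(\ell_1)\otimes\dots\otimes u(\ell_j)$, with $w=1$ if $j=0$. Then $\pi(w)=1$. By (2), $w\in W_c$ for every community $c$ of $b_j$.

The lines in direction $w$ partition $Z$. For each $v\in V_{j+1}$, each such line $L$ has exactly one point $T_{L,v}$ with $\pi(T_{L,v})=v$. Choose a line $L$ and an edge $vv'\in E_{j+1}$ uniformly and independently, and set
$$b_{j+1}=b_j\times\{T_{L,v},T_{L,v'}\}.$$
The two points differ by a multiple of $w$, so the two copies of $b_j$ share all their communities of types $1,\dots,j$. These keep their labels and still form links. The two communities of type $j+1$ have labels $v$ and $v'$. Hence $b_{j+1}$ is a box.

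Let $S\subseteq X_{j+1}$ have density $\sigma$, and put $S_T=\{x:(x,T)\in S\}$. Consider the random set
$$P=\{v\in V_{j+1}:b_j\subseteq S_{T_{L,v}}\}.$$
For each fixed $b_j$, the map $(L,v)\mapsto T_{L,v}$ is a bijection onto $Z'$. Applying (11) to each $S_T$ gives
$$\mathbb E\,\frac{|P|}{|V_{j+1}|}=\frac1{|Z'|}\sum_{T\in Z'}\Pr[b_j\subseteq S_T]\ge\frac{\sigma-\theta_j}{D_j}.$$
The box $b_{j+1}$ lies in $S$ exactly when $v,v'\in P$. By (10),
$$\Pr[b_{j+1}\subseteq S]\ge\frac1{\Delta_{j+1}}\Bigl(\frac{\sigma-\theta_j}{D_j}-\eta_{j+1}\Bigr)=\frac{\sigma-\theta_{j+1}}{D_{j+1}}.$$
This is (11) at level $j+1$. □

*Proof of Lemma 2.* Tensoring with a fixed space preserves direct sums. It thus suffices to show that $\sum_{c\in\mathcal C}U_c$ is direct. Suppose $\sum_cu_c=0$ with $u_c\in U_c$. By the definition of $U_c$, we can write
$$u_c=\sum_e\mu(e)\otimes y_{c,e},$$
where $e$ ranges over the edges at the label of $c$. For some $z_{c,e}\in\mathbb F_q^g$, we have
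$$y_{c,e}=\begin{cases}\mu(c)\otimes z_{c,e},&\text{if the label of $c$ is the tail of $e$,}\\ z_{c,e}\otimes\mu(c),&\text{if the label of $c$ is the head of $e$.}\end{cases}$$

At most $r\Delta=g$ distinct edges occur, so their vectors $\mu(e)$ are linearly independent. For each $e$, it follows that $\sum_cy_{c,e}=0$, where the sum is over those $c\in\mathcal C$ whose label is an endpoint of $e$.

At most one endpoint of $e$ lies in $I_i$. Hence all terms of this sum have $\mu(c)$ in the same tensor factor. These at most $r\le g$ vectors $\mu(c)$ are linearly independent, so every $z_{c,e}$ is zero. Thus every $u_c$ is zero. □

*Proof of Lemma 3.* Adding a point to $\mathcal T_i$ does not decrease $|\mathcal T_i|-|\mathcal T_i/W_i|$, so we may assume that every $\mathcal T_i$ equals $\mathcal T$. Write the whole space as $W_0\oplus W_1\oplus\dots\oplus W_h$. Let $T=(T_0,\dots,T_h)$ be uniform on $\mathcal T$, and let $\operatorname{Ent}$ denote Shannon entropy. Then
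$$\sum_{i=1}^h\operatorname{Ent}(T\mid T+W_i)=\sum_{i=1}^h\operatorname{Ent}\bigl(T_i\mid(T_l)_{l\ne i}\bigr)\le\sum_{i=1}^h\operatorname{Ent}(T_i\mid T_0,\dots,T_{i-1})\le\log t.$$
Suppose the cosets of $W_i$ split $\mathcal T$ into nonempty classes of sizes $t_1,t_2,\dots$. Since $x\log x\ge2(x-1)$ for every positive integer $x$,
$$t\cdot\operatorname{Ent}(T\mid T+W_i)=\sum_lt_l\log t_l\ge2\bigl(t-|\mathcal T/W_i|\bigr).$$
Summing over $i$ proves the lemma. □

*Proof of Lemma 4.* Following [Trevisan(2001)], we sparsify the conflict graph of [Feige et al.(1996)]. We use two published results.

1. [Samorodnitsky and Trevisan(2000)] For every integer $s\ge1$ and every $\gamma>0$, SAT has a polynomial-time non-adaptive PCP verifier that uses logarithmically many random bits and reads at most $\kappa=s^2+2s$ proof bits. For each random string, at most $4^s$ answer patterns are accepted. The completeness is at least $1-\gamma$, and the soundness error is at most $2^{-s^2}+\gamma$.

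2. [Alon(2021), Theorem 1.3] For every fixed even $D\ge4$ and all $n\ge n_0(D)$, one can construct in deterministic polynomial time a $D$-regular graph on $n$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{D-1}+1\le3\sqrt D$.

Take $\gamma=2^{-s^2}$, $\xi=2^{-s^2}/(\kappa4^s)$ and $D=9/\xi^2$, which is an even integer. By the expander mixing lemma, if two vertex sets of a graph from result 2 have no edge between them, then the smaller has at most $\xi n$ vertices.

List each random string of the verifier $n_0(D)$ times, and let $\Lambda$ be the length of the list. Create one vertex for each list entry and each accepted assignment to the positions it reads. There are $n\le4^s\Lambda$ vertices. If $n<\Lambda/2$, then $\psi$ is unsatisfiable, and we output a clique on $2^{s^2}$ vertices. Assume from now on that $n\ge\Lambda/2$.

For each proof position $z$, let $Q_z$ be the set of vertices that assign a value to $z$. If $Q_z$ is nonempty, it has at least $n_0(D)$ elements. Place a graph from result 2 on it, and keep only the edges whose endpoints disagree at $z$. Let $\Gamma$ be the simple graph formed by all kept edges. For $s\ge2$, its maximum degree is at most
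$$\kappa D=9\kappa^3\,2^{4s+2s^2}\le2^{8s^2}.$$

If $\psi$ is satisfiable, some proof is accepted on at least half of the list. The vertices that agree with it form an independent set of size at least $\Lambda/2\ge2^{-3s}n$.

Suppose $\psi$ is unsatisfiable, and let $J$ be an independent set. For each $z$, split $J\cap Q_z$ according to the value assigned to $z$. No expander edge joins the two parts, so the smaller has at most $\xi|Q_z|$ vertices. Delete a smaller part for every $z$. This removes at most $\xi\kappa n\le2^{-s^2}\Lambda$ vertices.

The remaining vertices agree with a single proof. They therefore belong to distinct list entries, each of which accepts that proof. By soundness, there are at most $2\cdot2^{-s^2}\Lambda$ of them. Hence
$$|J|\le3\cdot2^{-s^2}\Lambda\le6\cdot2^{-s^2}n.$$
□
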